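# A sharp anchoring threshold for the scaled gradient-projection method in Hilbert spaces with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gradient-projection method, and more generally the forward–backward method, for a solvable convex minimization problem in a real Hilbert space. The smooth term is convex with an $L$-Lipschitz gradient on the whole space. The metric may change arbitrarily at every step, provided that its spectrum stays in $[m,M]$, where $L/2<m<M$. An anchor term $t_n(x_n-u)$ is added to the gradient. For $t_n=c/n$ in infinite dimension, we prove that the iterates converge strongly for all problems and all such metrics if and only if
$$c>\tfrac14(\sqrt M-\sqrt m)^2.$$
The limit is then the solution nearest to $u$, and the objective gap is $o(1/n)$. Below the threshold we determine the exact worst-case orders of the objective gap and of the growth of the iterates. Without an anchor, the worst-case gap has order $n^{-2\sqrt{mM}/(m+M)}$. If $c=0$ or $M\le 9m$, diagonal metrics attain the exponents below the threshold up to an arbitrarily small loss. We give applications to split feasibility, constrained linear inverse problems and gradients with relative errors.

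**MSC:** 47J25; 65K05; 90C25

**Keywords:** convex minimization problem; variable metric; anchoring; strong convergence; worst-case rate; Hilbert spaces

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $0<m<M$ are fixed numbers.

**Definition 1.1** An *admissible metric* is a self-adjoint linear operator $V$ on $H$ with $mI\le V\le MI$. The *scaled projection* $P_C^Vx$ is the minimizer of $\langle V(y-x),y-x\rangle$ over $y\in C$. The ordinary projection is denoted by $P_C$.

Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and suppose that the problem
$$\text{minimize }\{f(x):x\in C\}\tag{1.1}$$
has a nonempty solution set $\Gamma$. Xu [1] showed that the gradient-projection method for (1.1) can fail to converge in norm. He obtained strong convergence from modifications that include the anchoring of Halpern [2]:
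$$x_{n+1}=t_nu+(1-t_n)P_C\bigl(x_n-\lambda_n\nabla f(x_n)\bigr).\tag{1.2}$$
Cai and Shehu [3, Corollary 2.5 and Remark 2.6] removed Xu's bounded variation assumptions on the parameters. For steps in a compact subset of $(0,2/L)$, the conditions $t_n\to0$ and $\sum t_n=\infty$ suffice for $x_n\to P_\Gamma u$.

Their paper ends by pointing to diagonal scaling of the gradient as a remedy for slow convergence [3, Remark 3.3]. With the matching projection, the scaled method is
$$x_{n+1}=P_C^{M_n}\bigl(x_n-M_n^{-1}\nabla f(x_n)\bigr).\tag{1.3}$$
Read together, the two remarks raise a question. Can an anchor free the metrics $M_n$ from all assumptions on their variation, and how strong must it be?

The standard theory of (1.3) does restrict this variation. Combettes and Vũ [4] proved weak convergence when
$$M_{n+1}\le(1+\zeta_n)M_n,\qquad \zeta_n\ge0,\qquad \sum\zeta_n<\infty.\tag{1.4}$$
Under summability conditions of this kind, Bonettini and Prato [5] obtained an $O(1/n)$ objective gap in finite dimension, and Salzo [6] obtained $o(1/n)$ in Hilbert spaces. Results for metrics that are merely bounded use further properties of the problem, such as a Kurdyka–Łojasiewicz inequality [7] or a bound on the distance to $\Gamma$ over the whole initial sublevel set [8].

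We assume neither (1.4) nor any such property, and we study
$$x_{n+1}=P_C^{M_n}\Bigl(x_n-M_n^{-1}\bigl[\nabla f(x_n)+t_n(x_n-u)\bigr]\Bigr),\qquad n\ge1.\tag{1.5}$$
Remark 2.12 explains why the anchor is scaled along with the gradient. For scalar metrics, (1.5) is the regularized method of [1], which goes back to the iterative regularization of Bakushinskii and Polyak [9]. Regularized flows with a variable metric were studied by Antipin, Vasil'ev and their coauthors. The principle that sufficiently slow regularization forces convergence belongs to that tradition. Our concern is the exact amount needed, and what happens with less.

Put
$$\gamma=\sqrt{mM},\qquad c_*=\tfrac14(\sqrt M-\sqrt m)^2.$$
For $0\le c\le c_*$, let $\nu=\nu(c)$ be the positive root of
$$\tfrac12(m+M)\nu^2-(\gamma+c)\nu-c=0.\tag{1.6}$$
It increases from the Kantorovich ratio $\nu(0)=2\sqrt{mM}/(m+M)$ to $\nu(c_*)=1$. For $L<2m$ and $t_n=c/n$ we prove the following.

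- If $c>c_*$, then $x_n\to P_\Gamma u$ for all admissible metrics, and the objective gap is $o(1/n)$ (Theorem 2.5).
- If $0\le c<c_*$, then the gap is $O(n^{-\nu})$ and $\|x_n\|^2=O(n^{1-\nu})$. In infinite dimension a single problem attains both orders (Theorems 2.6 and 2.8).
- If $c=c_*$, strong convergence can fail in infinite dimension (Theorem 2.8).
- If $c=0$, or if $c<c_*$ and $M\le9m$, diagonal metrics attain these exponents up to an arbitrarily small loss. Dimension $O(\log N)$ suffices for $N$ steps (Theorem 2.11).

The threshold and the exponents do not depend on $L$ in the range $L<2m$. To reach this whole range we use averaged affine minorants, as in Nesterov's estimate sequences [10]. Their role here was suggested by the noncausal multipliers of Zames and Falb [11]. Our examples are Moreau envelopes of suprema of affine functions, a standard device in smooth convex interpolation (compare [12]).

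We use the following notation:

- $\to$ and $\rightharpoonup$ denote strong and weak convergence;
- $\Delta a_n=a_{n+1}-a_n$ and $a^+=\max\{a,0\}$.

## 2 Main results

We allow a general nonsmooth term and make two standing assumptions.

**(A1)** The function $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, where $0<L<2m$. The function $h:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The set $\Gamma$ of minimizers of $F=f+h$ is nonempty.

**(A2)** Every $M_n$ is an admissible metric. It may depend on the iterates in any way.

Given $u,x_1\in H$ and $t_n\ge0$, an *orbit* is a sequence satisfying
$$0\in M_n(x_{n+1}-x_n)+\nabla f(x_n)+t_n(x_n-u)+\partial h(x_{n+1}),\qquad n\ge1.\tag{2.1}$$
This determines $x_{n+1}$ uniquely, and it is (1.5) when $h$ is the indicator of $C$. We write
$$x^*=P_\Gamma u,\qquad R=\|x_1-x^*\|+\|u-x^*\|.$$

Two known facts and an elementary observation will be needed.

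**Lemma 2.1** ([13, Theorem 18.15]) *If $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then for all $x,y\in H$,*
$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

**Lemma 2.2** ([14]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+s_nb_n$, where $s_n\in(0,1)$, $\sum s_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** *For $d,G\in H$, there is an admissible metric $V$ with $G=-Vd$ if and only if*
$$\langle G,d\rangle+\frac1{4c_*}\|G+\gamma d\|^2\le0.\tag{2.2}$$
*In that case $V-mI$ can be taken of rank at most one.*

*Proof* Since $m+M=2\gamma+4c_*$, the left side of (2.2) equals $\langle G+md,G+Md\rangle/(4c_*)$. Necessity follows from $(V-mI)(V-MI)\le0$.

Conversely, put $w=-G-md$. Then (2.2) says that $\|w\|^2\le(M-m)\langle w,d\rangle$. Take $V=mI$ if $w=0$, and otherwise
$$V=mI+\frac{\langle w,\cdot\rangle\,w}{\langle w,d\rangle}.\tag{2.3}$$
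This metric is admissible and $Vd=-G$. $\square$

For the upper bounds we normalize the problem. Translate so that $x^*=0$, move the affine function $f(0)+\langle\nabla f(0),\cdot\rangle$ from $f$ to $h$, and subtract a constant from $h$. The iteration is unaffected, and now $f,h\ge0$ and $f(0)=h(0)=0$. Put
$$F_n=F(x_n),\qquad \eta_n=\langle u,x_n\rangle.$$

**Lemma 2.4** *Let $p_n>0$ satisfy $p_n\to0$, $t_n=O(p_n)$ and $|\Delta t_n|+|\Delta p_n|=O(p_n^2)$. For every orbit and all large $n$ there are numbers $S_n\ge0$ and $W_n$ such that, with*
$$U_n=F_n+S_n+\tfrac12(t_n+\gamma p_n)\|x_n\|^2,\qquad \mathcal E_n=p_n^{1/4}\bigl(U_n+p_n\|u\|^2\bigr),$$
*we have*
$$W_n=U_n-t_n\eta_n+O(\mathcal E_n)\tag{2.4}$$
*and*
$$\begin{aligned}\Delta W_n\le{}&-p_n(F_n+S_n)+\Bigl[c_*p_n^2-p_nt_n+\tfrac12\Delta t_n+\tfrac\gamma2\Delta p_n\Bigr]\|x_n\|^2\\&+(p_nt_n-\Delta t_n)\eta_n+O(p_n\mathcal E_n).\end{aligned}\tag{2.5}$$
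*The implied constants and the meaning of "large" depend only on $L,m,M,\{t_n\},\{p_n\}$. For each fixed $n\ge2$, the numbers $\|x_n\|^2$, $F_n$ and, when defined, $U_n$ and $|W_n|$ are at most $R^2$ times a constant depending only on these data and $n$.*

*Proof* Put
$$d_n=x_{n+1}-x_n,\qquad g_n=\nabla f(x_n),\qquad G_n=-M_nd_n,\qquad v_n=G_n-t_n(x_n-u),$$
$$D_n=f(x_{n+1})-f(x_n)-\langle g_n,d_n\rangle.$$
The usual estimate $D_n\le\frac L2\|d_n\|^2$ would lose the sharp constant. We shall construct a slowly varying prediction $z_n$ of $d_n$ and pay only for $d_n-z_n$.

*Step 1: affine minorants.* Since $v_n-g_n\in\partial h(x_{n+1})$, the affine function
$$a_n(y)=F_{n+1}-D_n+\langle v_n,y-x_{n+1}\rangle$$
lies below $F$. Evaluating it at $(1-\theta)x_n$ and using convexity gives, for $n\ge2$ and $0\le\theta\le1$,
$$F_{n+1}\le(1-\theta)F_n+D_n+\langle v_n,d_n+\theta x_n\rangle.\tag{2.6}$$

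Let $\varepsilon_n=p_n^{1/4}$ and $\sigma_n=p_n^{3/4}$. Fix $n_1\ge2$ such that $p_n\le1$ for $n\ge n_1$. Define affine minorants of $F$ by
$$\ell_{n_1}=0,\qquad \ell_{n+1}=(1-\sigma_n)\ell_n+\sigma_na_n.$$
Let $\bar v_n$ be the gradient of $\ell_n$, and put
$$e_n=v_n-\bar v_n,\qquad E_n=F_n-\ell_n(x_n)\ge0.$$
Then $\Delta\bar v_n=\sigma_ne_n$. By (2.6) with $\theta=0$,
$$E_{n+1}=(1-\sigma_n)\bigl(E_n+\Delta F_n-\langle\bar v_n,d_n\rangle\bigr)+\sigma_nD_n\le(1-\sigma_n)\bigl(E_n+\langle e_n,d_n\rangle\bigr)+D_n.\tag{2.7}$$

*Step 2: the predicted step.* Define
$$z_n=\gamma^{-1}\bigl(2c_*p_nx_n-\bar v_n-t_n(x_n-u)\bigr),\qquad b_n=d_n-z_n,$$
so that
$$G_n+\gamma d_n-2c_*p_nx_n=e_n+\gamma b_n.\tag{2.8}$$
We measure errors by
$$\pi_n=p_nF_n+p_n^2\bigl(\|x_n\|^2+\|u\|^2\bigr),\qquad \rho_n=\bigl(\|d_n\|^2+\|e_n\|^2+\pi_n\bigr)^{1/2}.$$
By (2.8), $\|z_n\|=O(\rho_n)$. Lemma 2.1 gives $\|g_n\|^2\le2LF_n$, so $\|g_{n+1}\|=O(p_n^{-1/2}\rho_n)$. The hypotheses on $t_n$ and $p_n$ give
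$$\gamma\Delta z_n=-\sigma_ne_n+O(p_n\rho_n),\qquad \Delta(1/\sigma_n)=O(\varepsilon_n).$$
Put $Z_n=\gamma\|z_n\|^2/(2\sigma_n)$. Since $p_n/\sigma_n=\sigma_np_n^{-1/2}=\varepsilon_n$, it follows that
$$\Delta Z_n=-\langle e_n,z_n\rangle+O(\varepsilon_n\rho_n^2),\qquad p_nZ_n=O(\varepsilon_n\rho_n^2),$$
$$\Delta\langle g_n,z_n\rangle=\langle\Delta g_n,z_n\rangle+O(\varepsilon_n\rho_n^2).$$

Set $\tau=\sqrt{m/c_*}$ and $S_n=\tau(E_n+Z_n)$. From (2.7) and $\sigma_n\ge p_n$ we obtain
$$\Delta S_n\le-p_nS_n+\tau D_n+\tau\langle e_n,b_n\rangle+O(\varepsilon_n\rho_n^2).\tag{2.9}$$
Lemma 2.1, with $x=x_{n+1}$ and $y=x_n$, gives
$$D_n\le\langle\Delta g_n,d_n\rangle-\frac1{2L}\|\Delta g_n\|^2\le\langle\Delta g_n,z_n\rangle+\frac L2\|b_n\|^2.$$
Hence
$$D_n-\Delta\langle g_n,z_n\rangle\le\frac L2\|b_n\|^2+O(\varepsilon_n\rho_n^2).\tag{2.10}$$

*Step 3: the energy.* Let $\omega_n=\frac12\|x_n\|^2-\eta_n$ and $\Phi_n=F_n+t_n\omega_n$. By (2.6),
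$$\Delta\Phi_n\le-\theta F_n+D_n+\langle G_n,d_n+\theta x_n\rangle-\theta t_n\langle x_n-u,x_n\rangle+\omega_n\Delta t_n+O(p_n\rho_n^2).\tag{2.11}$$
Also,
$$\Delta\bigl(\tfrac\gamma2p_n\|x_n\|^2\bigr)=\gamma p_n\langle x_n,d_n\rangle+\tfrac\gamma2\|x_n\|^2\Delta p_n+O(p_n\rho_n^2).\tag{2.12}$$
By (2.2) and (2.8),
$$\langle G_n,d_n\rangle+p_n\langle G_n+\gamma d_n,x_n\rangle\le c_*p_n^2\|x_n\|^2-\frac1{4c_*}\|e_n+\gamma b_n\|^2.\tag{2.13}$$

Define
$$W_n^0=\Phi_n+\tfrac\gamma2p_n\|x_n\|^2+S_n-(1+\tau)\langle g_n,z_n\rangle.$$
Combine (2.9)–(2.13), taking $\theta=p_n$. This bounds $\Delta W_n^0$ by the explicit terms on the right of (2.5), plus $Q_n+K_1\varepsilon_n\rho_n^2$, where $K_1$ is a constant and
$$Q_n=-\frac1{4c_*}\|e_n+\gamma b_n\|^2+\tau\langle e_n,b_n\rangle+(1+\tau)\frac L2\|b_n\|^2.$$
The identities $2c_*\tau=\gamma-m$ and $c_*\tau^2=m$ give
$$Q_n=-\frac1{4c_*}\|e_n+mb_n\|^2-(1+\tau)\Bigl(m-\frac L2\Bigr)\|b_n\|^2.$$
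Since $L<2m$, there is a constant $k_1>0$ with $Q_n\le-k_1\|e_n\|^2$.

*Step 4: absorbing the errors.* Use (2.11) with $\theta=0$, together with $D_n\le\frac L2\|d_n\|^2$ and $\Delta\varepsilon_n=O(\varepsilon_np_n)$. This gives
$$\Delta(\varepsilon_n\Phi_n)\le-\Bigl(m-\frac L2\Bigr)\varepsilon_n\|d_n\|^2+O(\varepsilon_n\pi_n)+O(\varepsilon_n^2\rho_n^2).$$
Set
$$W_n=W_n^0+\frac{K_1+1}{m-L/2}\,\varepsilon_n\Phi_n.$$
For large $n$, the coefficients of $\|d_n\|^2$ and $\|e_n\|^2$ in the resulting bound for $\Delta W_n$ are negative. The remaining error is $O(\varepsilon_n\pi_n)=O(p_n\mathcal E_n)$, which proves (2.5). Formula (2.4) follows from
$$\varepsilon_n\Phi_n=O(\mathcal E_n),\qquad \langle g_n,z_n\rangle=O\bigl(\sqrt{\sigma_nF_nZ_n}\bigr)=O(\mathcal E_n).$$

Finally, $0\in\partial h(0)$ implies $\langle v_n-g_n,x_{n+1}\rangle\ge0$, and therefore
$$m\|x_{n+1}\|\le(M+L+t_n)\|x_n\|+t_n\|u\|.$$
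Moreover, $a_n(0)\le0$ gives $F_{n+1}\le D_n+\langle v_n,x_{n+1}\rangle$. The bounds for fixed $n$ follow by induction from the definitions. $\square$

**Theorem 2.5** *Assume (A1) and (A2). Let $t_n>0$ and $\mu_n=1/t_{n+1}-1/t_n$ satisfy:*

- (i) $\lim_{n\to\infty}t_n=0$;
- (ii) $-\infty<\liminf_{n\to\infty}\mu_n\le\limsup_{n\to\infty}\mu_n<1/c_*$.

*Then every orbit of (2.1) converges strongly to $x^*=P_\Gamma u$, and $F(x_n)-\min F=o(t_n)$. Moreover,*
$$\|x_n-x^*\|\le KR,\qquad F(x_n)-\min F\le KR^2t_n\qquad(n\ge2),$$
*where $K$ depends only on $L,m,M$ and $\{t_n\}$.*

*Proof* Since $\{\mu_n\}$ is bounded, $\sum t_n=\infty$ and $\Delta t_n=-\mu_nt_n^2+O(t_n^3)$. Choose $k>0$ with $\limsup\mu_n<k<1/c_*$, and apply Lemma 2.4 with $p_n=kt_n$.

Put $w_n=W_n/t_n$, so that $\Delta w_n=\Delta W_n/t_{n+1}+\mu_nW_n$. By (2.4) and (2.5),
$$\Delta w_n\le-(k-\mu_n)(F_n+S_n)-k(1-c_*k)t_n\|x_n\|^2+kt_n\eta_n+O(\mathcal E_n).$$
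For some $\delta\in(0,k)$ and all large $n$, the first two terms on the right sum to at most $-3\delta U_n$. Using (2.4) again, we obtain for large $n$
$$w_{n+1}\le(1-\delta t_n)w_n-\delta U_n+(k-\delta)t_n\eta_n+O\bigl(t_n^{5/4}\|u\|^2\bigr).\tag{2.14}$$

As $U_n\ge\frac12t_n\|x_n\|^2$, the last three terms sum to at most $O(t_n\|u\|^2)$. Induction gives $w_n^+=O(R^2)$. Since $t_n\eta_n\le\frac12U_n+t_n\|u\|^2$, (2.4) yields $U_n=O(R^2t_n)$. This proves the two uniform bounds.

In particular, $\{x_n\}$ is bounded and $F_n\to0$. By weak lower semicontinuity, every weak cluster point lies in $\Gamma$. Since $P_\Gamma u=0$, it follows that $\limsup\eta_n\le0$. Lemma 2.2, applied to $w_n^+$ through (2.14), gives $w_n^+\to0$. By (2.4),
$$0\le U_n/t_n=w_n+\eta_n+o(1).$$
Hence $U_n/t_n\to0$, which gives $x_n\to0$ and $F_n=o(t_n)$. $\square$

Condition (ii) relaxes the classical requirement $\mu_n\to0$ of Lions [15]. A bound on $\limsup\mu_n$ also appears in [16], where it is used to derive rates in a fixed metric.

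**Theorem 2.6** *Assume (A1) and (A2). Let $t_n=c/n$ with $0\le c<c_*$, and let $\nu=\nu(c)$. Then every orbit satisfies*
$$F(x_n)-\min F\le KR^2n^{-\nu},\qquad \|x_n-x^*\|^2\le KR^2n^{1-\nu}\qquad(n\ge2),$$
*where $K$ depends only on $L,m,M,c$.*

*Proof* Apply Lemma 2.4 with $p_n=\nu/n$. By (1.6), the bracket in (2.5) equals
$$-\tfrac12p_n(t_n+\gamma p_n)+O(n^{-3}).$$
Let $a=(1-\nu)/4>0$. Since $|\eta_n|\le n^{-a}\|x_n\|^2+n^a\|u\|^2$, both $|W_n-U_n|$ and $n(\Delta W_n+p_nU_n)$ are at most $O(n^{-a}U_n+n^{a-1}\|u\|^2)$. For large $n$ we therefore have
$$U_n\le2W_n^++O\bigl(n^{a-1}\|u\|^2\bigr),$$
$$W_{n+1}^+\le\Bigl(1-\frac\nu n+O(n^{-1-a})\Bigr)W_n^++O\bigl(n^{a-2}\|u\|^2\bigr).$$
Multiply the second inequality by $(n+1)^\nu$. The series $\sum n^{-1-a}$ and $\sum n^{\nu+a-2}$ converge, so $n^\nu W_n^+=O(R^2)$. Thus $U_n=O(R^2n^{-\nu})$, which gives both assertions. $\square$

We turn to sharpness. The next lemma realizes a prescribed sequence as the tail of an orbit.

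**Lemma 2.7** *Let $0\le t_n\to0$. There is $L_0\in(0,L]$ with the following property. Suppose that for $n\ge n_0$ we are given points $x_n$, a bounded sequence $\{g_n\}$, numbers $\psi_n\ge0$ and admissible metrics $M_n$ such that*
$$M_n(x_{n+1}-x_n)+g_n+t_nx_n=0.$$
*Put $y_n=x_n-g_n/L_0$ and $\varphi_n=\langle g_n,y_n\rangle-\psi_n$, and suppose that*
$$\varphi_n\ge0,\qquad \langle g_j,y_n\rangle-\psi_j\le\varphi_n\qquad(j,n\ge n_0).\tag{2.15}$$
*Then $\{x_n\}_{n\ge n_0}$ is the tail of an orbit with $h=0$ and $u=0$, for a function $f$ satisfying (A1), $\min f=f(0)=0$ and $f(x_n)\ge\varphi_n$. The earlier metrics can be taken scalar, and $\|x_1\|\le(M/L_0)^{n_0-1}\|x_{n_0}\|$.*

*Proof* Choose $\lambda\in[m,M]$ different from every $t_n$, and put $L_0=\min\{L,\frac12\inf_n|\lambda-t_n|\}>0$. Define
$$f_0(y)=\sup_{j\ge n_0}\bigl(\langle g_j,y\rangle-\psi_j\bigr)^+,\qquad f(x)=\min_y\Bigl\{f_0(y)+\frac{L_0}2\|x-y\|^2\Bigr\}.$$
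The Moreau envelope $f$ is convex, has an $L_0$-Lipschitz gradient, and satisfies $f\ge0=f(0)$. By (2.15), $f_0(y_n)=\varphi_n$ and $g_n\in\partial f_0(y_n)$. So the minimum defining $f(x_n)$ is attained at $y_n$. This gives $\nabla f(x_n)=g_n$ and $f(x_n)\ge\varphi_n$.

For $n=n_0-1,\dots,1$, take $M_n=\lambda I$ and solve
$$(\lambda-t_n)x_n=\lambda x_{n+1}+\nabla f(x_n)$$
by the contraction principle. The solution satisfies $L_0\|x_n\|\le M\|x_{n+1}\|$. $\square$

In both constructions below we use
$$\beta=\frac{1-\nu}2,\qquad k=2c_*\nu-c-\gamma\beta.$$
Equation (1.6) gives
$$c(1-\beta)=c_*\nu^2-\gamma\nu\beta,\qquad k(1-\beta)=c_*\nu-\gamma\beta^2.\tag{2.16}$$
The first identity shows that $c_*\nu\ge\gamma\beta$. As $0\le\beta<1/2$, the second then shows that $k>0$.

**Theorem 2.8** *Let $H$ be infinite-dimensional, $0<L<2m$, and $t_n=c/n$ with $0\le c\le c_*$. There are a function $f$ satisfying (A1) with $h=0$ and $\min f=f(0)=0$, admissible metrics $M_n$, and an orbit with $u=0$ such that*
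$$f(x_n)\ge kn^{-\nu}\quad\text{for large }n,\qquad \frac{\|x_n\|^2}{n^{1-\nu}}\to1.$$
*For large $n$, $M_n-mI$ has rank one and $\|M_{n+1}-M_n\|=O(1/n)$. If $c=c_*$, then $x_n\rightharpoonup0$ while $\|x_n\|\to1$.*

*Proof* We may work in a subspace isometric to $L^2(\mathbb R)$. Put $q=k(1-\beta)/\gamma$ and define curves
$$y(s)(r)=(2q/\pi)^{1/4}e^{\beta s-q(r-s)^2},\qquad g(s)=e^{-s}\bigl((2c_*\nu-c)y(s)-\gamma\dot y(s)\bigr).$$
Then $\langle y(s),y(s')\rangle=e^{\beta(s+s')-q(s-s')^2/2}$. Differentiating and using (2.16), we find
$$\|y\|^2=e^{2\beta s},\qquad\langle y,\dot y\rangle=\beta e^{2\beta s},\qquad\gamma\|\dot y\|^2=c_*\nu e^{2\beta s},\tag{2.17}$$
and
$$\langle g(s+\theta),y(s)\rangle=ke^{-\nu s}\bigl(1+(1-\beta)\theta\bigr)e^{-(1-\beta)\theta}e^{-q\theta^2/2}\le ke^{-\nu s},\tag{2.18}$$
with equality at $\theta=0$.

Take $L_0$ from Lemma 2.7 and put
$$g_n=g(\log n),\qquad y_n=(1+n^{-1/2})\,y(\log n),\qquad x_n=y_n+g_n/L_0,\qquad\psi_n=0.$$
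The sequence $\{g_n\}$ is bounded. By (2.18), condition (2.15) holds with $\varphi_n\ge kn^{-\nu}$.

It remains to find the metrics. Write $\epsilon=n^{-1/2}$, $d_n=x_{n+1}-x_n$ and $G_n=g_n+t_nx_n$. Each derivative of $y$ has norm $O(e^{\beta s})$, so Taylor's formula at $s=\log n$ gives
$$\begin{aligned}nd_n&=\dot y+\epsilon\bigl(\dot y-\tfrac12y\bigr)+O(n^{\beta-1}),\\ nG_n&=2c_*\nu y-\gamma\dot y+\epsilon cy+O(n^{\beta-1}).\end{aligned}\tag{2.19}$$
By (2.17),
$$n^{2-2\beta}\langle G_n,d_n\rangle=-c_*\nu^2+\epsilon\Bigl(c\beta-c_*\nu^2-\frac{k+c}2\Bigr)+O(1/n),$$
$$\frac{n^{2-2\beta}}{4c_*}\|G_n+\gamma d_n\|^2=c_*\nu^2+\epsilon\nu\Bigl(c+\gamma\beta-\frac\gamma2\Bigr)+O(1/n).$$
By (2.16) and $\beta+\nu=1-\beta$, these two expressions sum to
$$-\tfrac12(k+c+\gamma\nu)n^{-1/2}+O(1/n).$$
Thus (2.2) holds strictly for large $n$. Define $M_n$ by (2.3) and apply Lemma 2.7.

The asymptotic formula for $\|x_n\|$ follows from (2.17). If $c=c_*$, then $\beta=0$ and the translates $y(s)$ tend weakly to zero.

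Finally, let $w_n=-G_n-md_n$. By (2.19), the bounded vectors $n^{1-\beta}d_n$ and $n^{1-\beta}w_n$ change by $O(1/n)$ at each step. The norms of the latter stay away from zero, because $q>0$ and $\gamma>m$. Since $\langle w_n,d_n\rangle\ge\|w_n\|^2/(M-m)$, formula (2.3) gives $\|M_{n+1}-M_n\|=O(1/n)$. $\square$

**Corollary 2.9** *Let $H$ be infinite-dimensional, $0<L<2m$, and $t_n=c/n$ with $c\ge0$. All orbits of (1.5), for all solvable problems (1.1) and all admissible metrics, converge strongly if and only if $c>c_*$. The same holds for (2.1) under (A1) and (A2).*

*Proof* For $c>c_*$, apply Theorem 2.5 with $\mu_n=1/c$. For $c\le c_*$, apply Theorem 2.8 with $C=H$. $\square$

Thus the conditions $t_n\to0$ and $\sum t_n=\infty$ of [3] do not suffice for (1.5), however close $M/m$ is to one. In fact, no vanishing lower bound on $t_n$ can replace condition (ii) of Theorem 2.5.

**Corollary 2.10** *Let $0<L<2m$, and let $\{s_n\}$ be any sequence tending to zero. In $\ell^2$ there is an unbounded orbit, under (A1) and (A2) with $h=0$, whose weights are positive, nonincreasing, tend to zero, and satisfy $t_n\ge s_n$ for large $n$.*

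*Proof* Let $\bar f,\bar M_n,\bar x_n$ be given by Theorem 2.8 in $\ell^2$ with $c=0$. Put $a_1=2(M-m)$. Given $a_j>0$, choose $\lambda_j>0$ so small that
$$u_j=\lambda_j\bigl(\bar x_1+\nabla\bar f(\bar x_1)/a_j\bigr)$$
has norm at most $2^{-j}$. Set $f_j=\lambda_j^2\bar f(\cdot/\lambda_j)$. Then $\lambda_j\bar x_1$ minimizes $f_j+\frac{a_j}2\|\cdot-u_j\|^2$.

Choose $N_j$ with $\lambda_j\|\bar x_{N_j+1}\|>j$. Consider $N_j$ steps for $f_j$ with anchor $u_j$ and metrics $\bar M_1,\dots,\bar M_{N_j}$. By continuity, there are $a_{j+1}\in(0,a_j/2)$ and a neighborhood $\mathcal N_j$ of $\lambda_j\bar x_1$ such that these steps, with constant weight $a_{j+1}$, take every point of $\mathcal N_j$ to a point of norm greater than $j$.

On the Hilbert sum of countably many copies of $\ell^2$, take $f=\sum f_j$, $u=(u_j)$ and $x_1=0$. This $f$ satisfies (A1). At stage $j$, first iterate with metric $MI$ and weight $a_j$. Since $L+a_j<2M$, this is a convergent gradient method for a strongly convex function, and its $j$th component tends to $\lambda_j\bar x_1$. Wait until that component lies in $\mathcal N_j$ and all remaining $s_n$ are at most $a_{j+1}$. Then perform the $N_j$ steps above, keeping the metric $MI$ on the other components. Stage $j$ ends at a point of norm greater than $j$. $\square$

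We next consider diagonal metrics, the case singled out in [3, Remark 3.3].

**Theorem 2.11** *Let $0<L<2m$ and $t_n=c/n$ with $0\le c<c_*$. Suppose that*
$$\nu\bigl(\sqrt{M/m}-1\bigr)<2.\tag{2.20}$$
*This holds for all sufficiently small $c\ge0$, and for all $c<c_*$ if $M\le9m$. For every $\epsilon>0$ there are a function $f$ on $\ell^2$ satisfying (A1) with $h=0$ and $\min f=f(0)=0$, diagonal admissible metrics, and an orbit with $u=0$ such that*
$$f(x_n)\ge n^{-\nu-\epsilon},\qquad\|x_n\|^2\ge n^{1-\nu-\epsilon}\qquad(n\ge n_0).$$
*From step $n_0$ on, each diagonal entry changes at most once, from $m$ to $M$. For each $N$, these inequalities can be realized for $n_0\le n\le N$ in dimension $O(\log N)$, with $n_0$ and a bound on $\|x_1\|$ independent of $N$.*

*Proof* Put
$$A=\tfrac\nu2\bigl(\sqrt{M/m}-1\bigr),\qquad B=\tfrac\nu2\bigl(1-\sqrt{m/M}\bigr).$$
Then $A<1$ by (2.20), $0<B<\nu$, and
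$$(\gamma-m)A=(M-\gamma)B=2c_*\nu,\qquad A-B=\frac{2c_*\nu}\gamma\ge2\beta,\qquad AB=\frac{c_*\nu^2}\gamma.$$

*Step 1: the profile of one coordinate.* For $r<0$ let $\xi(r)=e^{Ar}$ and $\mathsf m(r)=m$. For $r\ge0$ let $\xi(r)=e^{-Br}$ and $\mathsf m(r)=M$. For $b\in(0,\beta]$, put $\nu'=1-2b$ and
$$\chi=-\mathsf m\xi'-c\xi,\qquad P(\theta)=\int_{\mathbb R} e^{-2br}\chi(r)\xi(r-\theta)\,dr,$$
$$Y=\nu'P-P',\qquad\psi_0=Y(0)/\nu',\qquad J(\theta)=e^{-\nu'\theta}\bigl(P(\theta)-\psi_0\bigr).$$
Thus $J'=e^{-\nu'\theta}(Y(0)-Y)$ and $J(0)=P'(0)/\nu'$.

Away from zero we have $\chi=(2c_*\nu-c)\xi-\gamma\xi'$ and $\xi'^2=(A-B)\xi\xi'+AB\xi^2$. Let $I_b=\int e^{-2br}\xi^2\,dr$, so that $\int e^{-2br}\xi\xi'\,dr=bI_b$. Then
$$P(0)=(2c_*\nu-c-\gamma b)I_b>0,\qquad P'(0)=(cb+c_*\nu^2)I_b>0.$$
Hence $J(0)>0$ and
$$Y(0)/I_b=(1-2b)(2c_*\nu-c-\gamma b)-cb-c_*\nu^2.$$
This expression decreases strictly on $(0,\beta]$, and it vanishes at $b=\beta$ by (2.16). So $\psi_0>0$ for $b<\beta$.

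The function $P$ is bounded and continuously differentiable, and for $\theta\ne0$ it satisfies
$$P''+(A-B)P'-ABP=-(A+B)e^{-2b\theta}\chi(\theta).$$
Boundedness excludes the mode $e^{-A\theta}$ on the left and $e^{B\theta}$ on the right. Therefore, on each half-line, $P$ solves a homogeneous second-order equation with constant coefficients. The characteristic roots are $B$ and $A-2b$ for $\theta<0$, and $-A$ and $-B-2b$ for $\theta>0$. In particular, $P$ and $Y$ vanish at $\pm\infty$.

At $b=\beta$ we have $P'(0)=\nu P(0)$, and these equations give
$$Y'(0-)=(\nu-B)(1-A)P(0)>0,\qquad Y'(0+)=(\nu+A)(1+B)P(0)>0.$$
Fix $b<\beta$ so close to $\beta$ that both derivatives stay positive and $\nu'<\nu+\epsilon$.

On each half-line $Y'$ solves the same equation as $P$, so it has at most one zero there. Since $Y(-\infty)=0<Y(0)$, we get $Y<Y(0)$ on $(-\infty,0)$, and $J$ increases there. On $(0,\infty)$, the function $Y-Y(0)$ is first positive and changes sign at most once. So $J$ first decreases, and can afterwards only increase towards its limit $0$. Consequently, for every $\theta_0>0$,
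$$\psi_0>0,\qquad J(0)>0,\qquad\sup_{|\theta|\ge\theta_0}J(\theta)<J(0).\tag{2.21}$$

*Step 2: smoothing.* Let $\xi_i(r)=\zeta(r/i)\Theta_i(\xi(r))$. Here $\zeta$ is a smooth compactly supported cutoff equal to one on $[-1,1]$. The function $\Theta_i$ is smooth, concave and nondecreasing, equals the identity on $[0,1-2/i]$, and is constant on $[1-1/i,1]$. Then $\xi_i$ is smooth, compactly supported and constant near zero, so $\chi_i=-\mathsf m\xi_i'-c\xi_i$ is smooth. Define $P_i,Y_i,J_i$ as in Step 1.

We have $|\xi_i|+|\xi_i'|=O(\xi)$ uniformly in $i$, and $e^{-2br}\xi$ is integrable. Hence $P_i\to P$ uniformly and $P_i'(0)\to P'(0)$. Since $P(-\infty)=0<\psi_0$, the functions $J_i$ are negative on a fixed left half-line for large $i$. On its complement they converge uniformly to $J$. Thus, for each fixed $\theta_0$, (2.21) persists for large $i$.

Integration by parts gives
$$Y_i(\theta)=\int e^{-2br}(\chi_i-\chi_i')(r)\xi_i(r-\theta)\,dr,\qquad Y_i'(\theta)=\int e^{-2br}(\chi_i'-\chi_i)(r)\xi_i'(r-\theta)\,dr.$$
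For the original profile, the same formulas hold at $\theta\ne0$, with $\chi'$ having an atom of mass $mA+MB$ at zero. This atom contributes $-B(mA+MB)$ to $Y'(0-)$.

For large $i$, the derivative $\chi_i'$ has two parts. The first, $-\mathsf m\Theta_i''(\xi)\xi'^2$, is nonnegative, concentrates at zero, and has mass tending to $mA+MB$. The second is $O(\xi)$ and converges almost everywhere to the regular part of $\chi'$. Since $\xi_i'\ge-B$ on $[-i,i]$,
$$\liminf_{i\to\infty,\ \theta\to0}Y_i'(\theta)\ge Y'(0-)>0.$$
We can therefore fix $\theta_0>0$, and then a large $i$, such that (2.21) holds for the smoothed profile and $Y_i'>0$ on $[-\theta_0,\theta_0]$. We now drop the index $i$.

*Step 3: discretization.* For a small mesh $\delta>0$ and $j\ge1$, define
$$X(s)_j=\sqrt\delta\,e^{bj\delta}\xi(s-j\delta),\qquad\mathsf M(s)=\operatorname{diag}\bigl(\mathsf m(s-j\delta)\bigr).$$
With $L_0$ from Lemma 2.7, put
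$$g(s)=-\mathsf M(s)\bigl(X(\log(e^s+1))-X(s)\bigr)-ce^{-s}X(s),\qquad y(s)=X(s)-g(s)/L_0.$$
These curves are smooth for large $s$, because $\xi$ is constant near zero. Their coordinates are
$$g(s)_j=\sqrt\delta\,e^{bj\delta-s}\bigl(\chi(s-j\delta)+O(e^{-s})\bigr),\qquad y(s)_j=\sqrt\delta\,e^{bj\delta}\bigl(\xi(s-j\delta)+O(e^{-s})\bigr).$$
The remainders also have derivatives $O(e^{-s})$. Both coordinates vanish unless $|s-j\delta|\le T/2$, for a fixed $T>\theta_0$. Riemann sums give, for $|\theta|\le T$,
$$\begin{aligned}\langle g(s),y(s-\theta)\rangle&=e^{-\nu's}\bigl(P(\theta)+o(1)\bigr),\\ \langle\dot g(s),y(s)\rangle&=e^{-\nu's}\bigl(-Y(0)+o(1)\bigr),\\ \langle\dot g(s),\dot y(s-\theta)\rangle&=e^{-\nu's}\bigl(Y'(\theta)+o(1)\bigr).\end{aligned}$$
The errors are uniformly small for $s\ge s_0$ once $\delta$ is small and $s_0$ is large. In particular,
$$\psi(s):=-\int_s^\infty\langle\dot g(r),y(r)\rangle\,dr=e^{-\nu's}\bigl(\psi_0+o(1)\bigr)>0.$$

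Fix $s'\ge s_0$ and consider $\Psi(s)=\langle g(s),y(s')\rangle-\psi(s)$ for $s\ge s_0$.

- If $|s-s'|\le\theta_0$, then $\Psi'(s)=\langle\dot g(s),y(s')-y(s)\rangle$ has the sign of $s'-s$.
- If $|s-s'|\le T$, then $\Psi(s)=e^{-\nu's'}\bigl(J(s-s')+o(1)\bigr)$.
- If $|s-s'|>T$, then $\Psi(s)=-\psi(s)<0$.

By (2.21), $\Psi$ is maximal at $s'$, with value at least $\frac12J(0)e^{-\nu's'}$. Lemma 2.7 therefore applies to the values of $X,g,\psi,\mathsf M$ at $s=\log n$. Also, $\|X(\log n)\|^2$ has order $n^{1-\nu'}$. Since $\nu'<\nu+\epsilon$, the stated inequalities hold for large $n$.

For $n_0\le n\le N$, the vectors $x_n$ and $g_n$ are supported in the first $O(\log N)$ coordinates. Restrict $f$ and the metrics to these coordinates, and repeat there the backward construction of Lemma 2.7. This proves the last assertion. $\square$

**Remark 2.12** Two planar examples explain the form of (1.5). Let $e=(1,1)$ and $f(x)=\frac L4\langle e,x\rangle^2$ on $C=\mathbb R^2$.

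(a) Suppose that only the gradient in (1.2) is scaled, and take $u=e$. For a constant metric $V$, [3, Corollary 2.5] gives the limit $P_\Gamma^Vu$. This limit is different for $\operatorname{diag}(m,M)$ and $\operatorname{diag}(M,m)$. Alternating these metrics over sufficiently long blocks destroys convergence.

(b) Let $V=\operatorname{diag}(m,M)$, and let $T$ be the orthogonal projection onto the line through $v=(-\sqrt m,\sqrt M)$. Then $\operatorname{Fix}(T)\cap\Gamma=\{0\}$. However, $\langle e,v\rangle\langle V^{-1}e,v\rangle<0$, so $T(I-V^{-1}\nabla f)$ has an eigenvalue greater than one. Alternating a scaled gradient step with a Euclidean fixed point step can therefore be unstable. Our results concern the minimization part of [3], and do not cover its general strict pseudocontraction.

## 3 Applications

We apply Theorem 2.5 to the two problems treated in [3], and Theorems 2.6 and 2.8 to inexact gradients.

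### 3.1 Split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $B:H_1\to H_2$ be a nonzero bounded linear operator. The problem of Censor and Elfving [17] asks for a point of
$$\Gamma=\{x\in C:Bx\in Q\}.$$
The following version of the $CQ$ algorithm [18] allows a new preconditioner at every step.

**Theorem 3.1** *Suppose that $\Gamma\ne\emptyset$, $\|B\|^2<2m$ and $c>c_*$. For any admissible metrics and any $u,x_1\in H_1$, the sequence*
$$x_{n+1}=P_C^{M_n}\Bigl(x_n-M_n^{-1}\Bigl[B^*(I-P_Q)Bx_n+\frac cn(x_n-u)\Bigr]\Bigr)$$
*converges strongly to $P_\Gamma u$, and $\operatorname{dist}(Bx_n,Q)=o(n^{-1/2})$.*

*Proof* The convex function $f(x)=\frac12\operatorname{dist}(Bx,Q)^2$ has the $\|B\|^2$-Lipschitz gradient $B^*(I-P_Q)B$. Its set of minimizers on $C$ is $\Gamma$. Apply Theorem 2.5. $\square$

### 3.2 Convexly constrained linear inverse problem

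Let $A:L^2(\Omega)\to H_2$ be a nonzero bounded linear operator and $y\in H_2$. Consider
$$\text{minimize }\bigl\{\tfrac12\|Ax-y\|^2:x\ge0\bigr\}.\tag{3.1}$$
For pointwise scalings, the scaled projection onto the positive cone is the ordinary one. Thus (1.5) becomes the iteration of [3, Remark 3.3] with one added term.

**Corollary 3.2** *Suppose that (3.1) has a solution. Let $\Lambda_n$ be any measurable functions with values in $[a,b]$, where $0<a<b<2/\|A\|^2$. If $c>\frac14(a^{-1/2}-b^{-1/2})^2$, then for every $x_1\in L^2(\Omega)$ the sequence*
$$x_{n+1}=\Bigl(x_n-\Lambda_n\Bigl[A^*(Ax_n-y)+\frac cnx_n\Bigr]\Bigr)^+$$
*converges strongly to the solution of (3.1) of least norm. The objective gap is $o(1/n)$.*

*Proof* Apply Theorem 2.5 with $u=0$, $m=1/b$, $M=1/a$, and $M_n$ equal to multiplication by $1/\Lambda_n$. $\square$

### 3.3 Gradient method with relative errors

For $0<\rho<1$ and $\lambda>0$, consider
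$$x_{n+1}=x_n-\lambda\tilde g_n,\qquad\|\tilde g_n-\nabla f(x_n)\|\le\rho\|\nabla f(x_n)\|.\tag{3.2}$$
For strongly convex functions, such errors preserve linear convergence when the steps are suitably chosen; see [19] for sharp results with exact line search. Without strong convexity they change the exponent of the rate.

**Corollary 3.3** *Let $\lambda(1+\rho)<2/L$. If $f:H\to\mathbb R$ is convex, has an $L$-Lipschitz gradient and has a nonempty set $\Gamma$ of minimizers, then every sequence (3.2) satisfies*
$$f(x_n)-\min f\le K\operatorname{dist}(x_1,\Gamma)^2\,n^{-\sqrt{1-\rho^2}}\qquad(n\ge2),$$
*where $K$ depends only on $L,\lambda,\rho$. If $H$ is infinite-dimensional, this order is attained by some such $f$ and an unbounded sequence (3.2).*

*Proof* Put $m=1/(\lambda(1+\rho))$ and $M=1/(\lambda(1-\rho))$. With $d=x_{n+1}-x_n$ and $G=\nabla f(x_n)$, condition (3.2) is equivalent to $\langle G+md,G+Md\rangle\le0$. By Lemma 2.3, the sequences (3.2) are exactly the orbits with $h=0$ and $t_n=0$. Here $\nu(0)=\sqrt{1-\rho^2}$. Apply Theorem 2.6 with $u=x_1$, and then Theorem 2.8. $\square$

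**Remark 3.4** For diagonal metrics, $c>c_*$ is always sufficient, and Theorem 2.11 shows that $c_*$ cannot be lowered when $M\le9m$. When $M>9m$, it shows that small positive values of $c$ fail, but we have not determined the exact diagonal threshold. We also do not claim that $c_*$ is optimal within the special classes of Sections 3.1 and 3.2.

## References

1. Xu, HK: Averaged mappings and the gradient-projection algorithm. *J. Optim. Theory Appl.* **150**, 360-378 (2011)
2. Halpern, B: Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **73**, 957-961 (1967)
3. Cai, G, Shehu, Y: An iterative algorithm for fixed point problem and convex minimization problem with applications. *Fixed Point Theory Appl.* **2015**, Article ID 7 (2015)
4. Combettes, PL, Vũ, BC: Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization* **63**, 1289-1318 (2014)
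5. Bonettini, S, Prato, M: New convergence results for the scaled gradient projection method. *Inverse Probl.* **31**, 095008 (2015)
6. Salzo, S: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **27**, 2153-2181 (2017)
7. Chouzenoux, E, Pesquet, J-C, Repetti, A: Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. *J. Optim. Theory Appl.* **162**, 107-132 (2014)
8. Lee, C-P, Wright, SJ: Inexact successive quadratic approximation for regularized optimization. *Comput. Optim. Appl.* **72**, 641-674 (2019)
9. Bakushinskii, AB, Polyak, BT: On the solution of variational inequalities. *Sov. Math. Dokl.* **15**, 1705-1710 (1974)
10. Nesterov, Y: *Introductory Lectures on Convex Optimization*. Kluwer Academic, Boston (2004)
11. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6**, 89-108 (1968)
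12. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307-345 (2017)
13. Bauschke, HH, Combettes, PL: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
14. Xu, HK: Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66**, 240-256 (2002)
15. Lions, P-L: Approximation de points fixes de contractions. *C. R. Acad. Sci. Paris Sér. A* **284**, 1357-1359 (1977)
16. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
17. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221-239 (1994)
18. Byrne, C: A unified treatment of some iterative algorithms in signal processing and image reconstruction. *Inverse Probl.* **20**, 103-120 (2004)
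19. de Klerk, E, Glineur, F, Taylor, AB: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* **11**, 1185-1199 (2017)
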